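# Hoeffding inequalities of optimal order for non-irreducible Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove Hoeffding's inequality for Markov chains and processes that need not be irreducible and whose Wasserstein distance to equilibrium need not be integrable in time. The variance proxy is the squared expected supremum of a Brownian functional. For Markov chains and classes of rates defined by a convex integral condition, this proxy is optimal up to a universal factor. In particular, the integrability assumption of Sandrić and Šebek can be relaxed by inserting the weight $\sqrt{(\log\log t)/t}$, and this weight is sharp. Under their original assumption we also treat time-dependent functions, with a variance proxy that is additive in time.

## 1. Introduction

For independent random variables $\xi_i\in[a_i,b_i]$, Hoeffding's inequality [6] states that
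$$\mathbb P\Big(\Big|\sum_{i<t}(\xi_i-\mathbb E\xi_i)\Big|>\varepsilon t\Big)\le2\exp\Big\{-2\varepsilon^2t^2\Big/\sum_{i<t}(b_i-a_i)^2\Big\}.$$
Sandrić and Šebek [14] obtained a bound of this type for bounded Lipschitz functions of Markov models without assuming irreducibility. They require the Wasserstein distance to equilibrium to have a time integral that is bounded over all starting points.

In this article we determine how far that assumption can be weakened, and how the best variance proxy depends on the assumption made. Different starting points may relax on different time scales, and this has a cost which cannot be read off from any single rate of convergence. We identify the cost as a Gaussian width. We also recover a feature of the independent case: when the function changes with time, each summand makes its own contribution to the variance proxy.

## 2. Main results

Let $(\mathsf S,\mathsf d)$ be a complete separable metric space. Let $\mathbb T$ be $\mathbb Z_+$ or $\mathbb R_+$, with counting or Lebesgue measure $\tau$ respectively. Let $\{X_t\}_{t\in\mathbb T}$ be a time-homogeneous, conservative, progressively measurable Markov model on $\mathsf S$, with filtration $\{\mathcal F_t\}$ and transition function $\mathcal P^t$. Assume that it has an invariant probability measure $\pi$ with finite first moment. With $\mathscr W$ the $\mathrm L^1$-Wasserstein distance, put
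$$w_x(t)=\mathscr W\big(\mathcal P^t(x,\cdot),\pi\big),\qquad \gamma=\sup_{x\in\mathsf S}\int_{\mathbb T}w_x(t)\,\tau(\mathrm dt).$$
The assumption in [14] is $\gamma<\infty$. Every Lipschitz function $f$ satisfies
$$|\mathcal P^tf(x)-\pi(f)|\le \mathrm{Lip}(f)\,w_x(t).\tag{1}$$

Write
$$S_t=\int_{[0,t)}\big(f(X_s)-\pi(f)\big)\tau(\mathrm ds),\qquad S_t^*=\sup_{s\le t}|S_s|.$$
We say that $f$ has *variance proxy* $V$ if
$$\mathbb P_x(S_t^*>\varepsilon t)\le2\exp\{-\varepsilon^2t/V\}\qquad\text{for all }x\in\mathsf S,\ t\in\mathbb T,\ \varepsilon>0.$$
This implies $\mathbb E_\pi S_t^2\le2Vt$. The letters $C,c$ denote positive universal constants, which may change from line to line.

Functions on $\mathbb Z_+$ are extended to $\mathbb R_+$ by $r(t)=r(\lfloor t\rfloor)$. For a family $\mathcal R$ of measurable functions $r:\mathbb T\to\mathbb R_+$ and a standard Brownian motion $B$, define
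$$\Gamma(\mathcal R)=\mathbb E\Big[\sup_{r\in\mathcal R}\int_0^\infty r(t)\,\frac{|B_t|}{t}\,\mathrm dt\Big].$$
The supremum is lower semicontinuous in the path, hence measurable.

**Theorem 2.1.** *Suppose that $0<\Gamma(\mathcal R)<\infty$.*

*(i) If for each $x$ there is $r\in\mathcal R$ with $w_x\le r$, then every Lipschitz function $f$, bounded or not, has variance proxy $C\,\mathrm{Lip}(f)^2\Gamma(\mathcal R)^2$.*

*(ii) Let $f$ be bounded and measurable. If for each $x$ there is $r\in\mathcal R$ with $|\mathbb E_xS_t|\le\int_0^tr$ for all $t\in\mathbb T$, then $f$ has variance proxy $C\,\Gamma(\mathcal R)^2$.*

We next state a converse. Let $\Phi:\mathbb Z_+\times[0,1]\to[0,\infty]$ be convex and lower semicontinuous in the second variable, with $\Phi(t,0)=0$. Set
$$\mathcal R_\Phi=\Big\{r:\mathbb Z_+\to[0,1]\text{ non-increasing}:\ \sum_{t}\Phi(t,r(t))\le1\Big\}.$$
This covers weighted $\ell^p$ conditions, Orlicz conditions and pointwise bounds.

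**Theorem 2.2.** *Assume that $\mathcal R_\Phi$ contains some $r^\circ$ with $r^\circ(t)^{1/t}\to1$. Then there are a Markov chain on a compact metric space and a function $f$ with $\mathrm{Lip}(f)\le1$, such that each $w_x$ is bounded by a member of $\mathcal R_\Phi$ and*
$$\liminf_{t\to\infty}t^{-1}\,\mathbb E_\pi S_t^2\ge c\,\Gamma(\mathcal R_\Phi)^2 .$$
*The case $\Gamma(\mathcal R_\Phi)=\infty$ is included.*

Thus the class $\mathcal R_\Phi$ guarantees Hoeffding's inequality if and only if $\Gamma(\mathcal R_\Phi)<\infty$, and the best proxy has order $\Gamma(\mathcal R_\Phi)^2$. For conditions of the form used in [14], the criterion is explicit.

**Corollary 2.3.** *Let $\varphi:\mathbb T\to[1,\infty)$ be non-decreasing with $\varphi(t)=O(\sqrt t)$, and put*
$$\gamma_\varphi=\sup_{x\in\mathsf S}\int_{\mathbb T}w_x(t)\,\frac{\varphi(t)}{\sqrt{1+t}}\,\tau(\mathrm dt).$$

*(i) If $\liminf_{t\to\infty}\varphi(t)/\sqrt{\log\log t}>0$ and $\gamma_\varphi<\infty$, then every bounded Lipschitz $f$ has variance proxy $C_\varphi(\|f\|_\infty+\mathrm{Lip}(f)\gamma_\varphi)^2$, where $C_\varphi$ depends only on $\varphi$.*

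*(ii) If this lower limit is zero and $\mathbb T=\mathbb Z_+$, then some Markov chain on a compact metric space has $\gamma_\varphi\le1$ and a Lipschitz function with no finite variance proxy.*

The choice $\varphi(t)=\sqrt{1+t}$ gives $\gamma_\varphi=\gamma$. Under this original assumption we can strengthen the conclusion.

**Theorem 2.4.** *Assume $\gamma<\infty$. Let $(s,x)\mapsto f_s(x)$ be bounded and measurable, with $L_s=\mathrm{Lip}(f_s)<\infty$ and $\omega_s=\|f_s-\pi(f_s)\|_\infty$. Define $S_t$ with $f_s$ in place of $f$. Then, for all $x$, $t$ and $\varepsilon>0$,*
$$\mathbb P_x(S_t^*>\varepsilon t)\le2\exp\bigg\{-\frac{\varepsilon^2t^2}{C\gamma\int_{[0,t)}\omega_sL_s\,\tau(\mathrm ds)}\bigg\}.$$

## 3. Literature review

Spectral methods give Hoeffding's inequality under an $\mathrm L^2$ spectral gap [3, 8]. Zhu [15] recently obtained Bernstein bounds from uniform resolvent estimates, for initial laws having a density with respect to $\pi$. We need no such assumption.

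A second method, due to Glynn and Ormoneit [5], uses a bounded solution of the Poisson equation. In [14] it gives, for $\mathbb T=\mathbb Z_+$ and $\varepsilon t>2\mathrm{Lip}(f)\gamma$,
$$\mathbb P_x(|S_t|>\varepsilon t)\le2\exp\Big\{-\frac{(\varepsilon t-2\mathrm{Lip}(f)\gamma)^2}{8(\mathrm{Lip}(f)\gamma+\|f\|_\infty)^2t}\Big\},$$
with a similar bound in continuous time. (The arXiv version omits the square in the denominator. Rescaling $f$ shows that it is needed.) Chen, Gupta, Sun and Shroff [1] extended this to integral probability metrics and time-dependent functions, still assuming summability. Their denominator is essentially $\sum_s(\omega_s+\gamma\max_{u>s}L_u)^2$. In Theorem 2.1 the Poisson equation need not have a bounded solution.

The closest results come from projective methods for dependent sequences. The inequalities of Rio [13] and of Dedecker and Doukhan [2] give a denominator of order $\gamma\sum_s\omega_s\max_{u\ge s}L_u$. Linear dependence on $\gamma$ is therefore known, and the new point in Theorem 2.4 is the removal of the maximum.

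Peligrad, Utev and Wu [12] proved a maximal Hoeffding inequality for bounded stationary sequences under the $\mathrm L^\infty$ form of the Maxwell–Woodroofe condition [9]:
$$\sum_{n\ge1}n^{-3/2}\Delta_n<\infty,\qquad \Delta_n=\operatorname*{ess\,sup}_x|\mathbb E_xS_n|.\tag{2}$$
Optimality of the $\mathrm L^2$ form was shown in [11]. Condition (2) takes the supremum over $x$ before summing, and it corresponds to a one-element family in Theorem 2.1(ii). For such a family, $\Gamma(\{r\})=\sqrt{2/\pi}\int_0^\infty r(t)t^{-1/2}\mathrm dt$. We keep the supremum outside, as in [14]. Corollary 2.3(ii) shows that the weight $t^{-1/2}$ is then no longer sufficient.

Lemma 4.1 below is a discrete John–Nirenberg inequality, of the kind found in Lê [7, Section 3]. The budget rule in Lemma 4.4 resembles those used in online contention resolution [4]. Our universal constants are large, so the explicit bounds in [1, 14] remain numerically better when $\gamma$ is moderate.

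## 4. Proofs

### 4.1. Reduction to a second moment estimate

Let $\xi_1,\dots,\xi_n$ be adapted to a filtration $(\mathcal G_j)_{j=0}^n$, with $|\xi_j|\le\sqrt{v_j}$ for constants $v_j>0$. Write
$$\xi(p,q]=\sum_{p<j\le q}\xi_j,\qquad v(p,q]=\sum_{p<j\le q}v_j,\qquad D(p,q]=\max_{p\le j\le q}|\xi(p,j]|.$$
We call $v(p,q]$ the mass of $(p,q]$. Let $\sigma$ be the smallest number in $[1,\infty)$ such that
$$\mathbb E\big[\xi(p,q]^2\mid\mathcal G_p\big]\le\sigma^2v(p,q]\quad\text{a.s. for all }p<q.$$
It exists because $\xi(p,q]^2\le n\,v(p,q]$.

**Lemma 4.1.** *For $p<q$ and $y>0$,*
$$\mathbb P\big(D(p,q]>14\sigma\sqrt{v(p,q]}\,y\mid\mathcal G_p\big)\le2e^{-y^2/2}.$$

*Proof.* First let $b\ge\sigma\sqrt{v(p,q]}$, and let $T$ be the first $j>p$ with $|\xi(p,j]|\ge4b$. On $\{T=j\}$ with $j\le q$, Chebyshev's inequality gives $\mathbb P(|\xi(j,q]|\le2b\mid\mathcal G_j)\ge3/4$. Hence
$$\tfrac34\,\mathbb P(T\le q\mid\mathcal G_p)\le\mathbb P(|\xi(p,q]|\ge2b\mid\mathcal G_p)\le\tfrac14 .$$
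On $\{T\le q\}$ we have $|\xi(p,T]|\le5b$. Restarting at $T$, induction gives $\mathbb P(D(p,q]\ge5bk\mid\mathcal G_p)\le3^{-k}$. Therefore $N=\lfloor D(p,q]/(5b)\rfloor$ satisfies $\mathbb E[2^N\mid\mathcal G_p]\le2$.

Now put $V=v(p,q]$ and fix an integer $k\ge1$. Starting at $p$, take a longest (possibly empty) interval of mass at most $V/k$, then one single index, and repeat. This produces at most $k$ intervals and at most $k-1$ single indices. By Cauchy–Schwarz, the single indices contribute at most $\sqrt{kV}$ to $D(p,q]$.

Apply the first step to each interval, with $b=\sigma\sqrt{V/k}$, obtaining variables $N_i$. Successive conditioning gives $\mathbb P(\sum N_i\ge2k\mid\mathcal G_p)\le2^{-k}$. Outside this event,
$$D(p,q]\le\sqrt{kV}+15kb\le16\sigma\sqrt{kV}.$$
Take $k=\lfloor(7y/8)^2\rfloor$, so that $2^{-k}\le2e^{-y^2/2}$. If $k=0$, the claim is trivial. ∎

For fixed $p<q$ and for $p<s<q$, $j>s$, define
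$$H_{s,j}=\sum_{i=p+1}^s\frac{\xi_i}{v(i-1,j-1]},\qquad Q_s=\sum_{j=s+1}^q\mathbb E[\xi_j\mid\mathcal G_s]\,H_{s,j}.$$

**Lemma 4.2.** *Suppose that, for a universal constant $C_0$ and all $p<q$,*
$$\sum_{p<s<q}v_s\,\mathbb E[Q_s\mid\mathcal G_p]\le C_0\,\sigma\,v(p,q].\tag{3}$$
*Then $\mathbb P(D(0,n]>y)\le2\exp\{-y^2/(Cv(0,n])\}$ for all $y>0$.*

*Proof.* Since $\sum_{s=i}^{j-1}v_s=v(i-1,j-1]$, we have
$$\xi(p,q]^2=\sum_{p<j\le q}\xi_j^2+2\sum_{p<s<j\le q}v_s\,\xi_jH_{s,j}.$$
The variable $H_{s,j}$ is $\mathcal G_s$-measurable. So (3) and the minimality of $\sigma$ give $\sigma^2\le1+2C_0\sigma$, whence $\sigma\le1+2C_0$. Now use Lemma 4.1. ∎

We will apply this under $\mathbb P_x$, with
$$\xi_j=S_{jh}-S_{(j-1)h},\qquad\mathcal G_j=\mathcal F_{jh},\tag{4}$$
where $h=1$ if $\mathbb T=\mathbb Z_+$, and $h\to0$ otherwise. In continuous time the paths of $S$ are uniformly Lipschitz when the integrand is bounded. Bounds on the grid therefore pass to $S_t^*$ in the limit.

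### 4.2. Proof of Theorem 2.1

For $z\in\mathbb R_+^{\mathbb Z}$ put
$$\mathcal N(z)=\sup_{r\in\mathcal R}\sum_{l\in\mathbb Z}z_l\,2^{-l/2}\int_0^{2^l}r .$$
This functional is monotone and sublinear. Let $g=(g_l)_{l\in\mathbb Z}$ be independent standard normal variables.

**Lemma 4.3.** *We have $\mathbb E\mathcal N(|g|)\le7\,\Gamma(\mathcal R)$. Moreover, let $\zeta_l\ge0$ be random variables, identically zero for all but finitely many $l$, such that $\mathbb P(\zeta_l>y\mid\zeta_{l+1},\zeta_{l+2},\dots)\le2e^{-y^2/2}$ for all $l$ and $y>0$. Then $\mathbb E\mathcal N(\zeta)\le25\,\Gamma(\mathcal R)$.*

*Proof.* Take $g_l=2^{-(l-1)/2}(B_{2^l}-B_{2^{l-1}})$. For $t\ge2^l$, averaging over the sign of $g_l$ shows that $\mathbb E\big[|B_t|\,\big|\,(|g_k|)_k\big]\ge2^{(l-1)/2}|g_l|$. By Jensen's inequality,
$$\mathbb E\sup_{r\in\mathcal R}\sum_l|g_l|\,2^{-l/2}\int_{2^l}^{2^{l+1}}r\le2^{3/2}\Gamma(\mathcal R).$$
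Split $(0,2^l)$ into the intervals $[2^{l-d},2^{l-d+1})$, $d\ge1$. Since the law of $g$ is shift invariant,
$$\mathbb E\mathcal N(|g|)\le2^{3/2}\sum_{d\ge1}2^{-d/2}\,\Gamma(\mathcal R)\le7\,\Gamma(\mathcal R).$$

Let $g,g'$ be independent copies of $g$, independent of $\zeta$. The variable $(2\log2+g_l^2+g_l'^2)^{1/2}$ has tail $\min\{1,2e^{-y^2/2}\}$. Replacing the non-zero $\zeta_l$ by these variables, in increasing order of $l$, can only increase the expectation of $\mathcal N$. Thus
$$\mathbb E\mathcal N(\zeta)\le\sqrt{2\log2}\,\mathcal N(\mathbf 1)+2\,\mathbb E\mathcal N(|g|).$$
Finally, $\mathcal N(\mathbf 1)\le\sqrt{\pi/2}\,\mathbb E\mathcal N(|g|)$ by Jensen's inequality. ∎

We first prove (ii). Write $\Gamma=\Gamma(\mathcal R)$, and use (4) with $h=2^{-N}$, $n=\lceil t/h\rceil$ and $v_j=v=\Gamma^2h$. In continuous time, $|\xi_j|\le\sqrt v$ for large $N$. In discrete time $N=0$, and $|f(x)-\pi(f)|=|\mathbb E_xS_1|\le\sup_r r(0)\le\Gamma$, because $\mathbb E\int_0^1|B_t|t^{-1}\mathrm dt\ge1$. It remains to verify (3).

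Fix $p<s<q$. Let $r\in\mathcal R$ correspond to the point $X_{sh}$, and put $R(u)=\int_0^ur$. By the Markov property,
$$e_d=\mathbb E\big[\xi(s,(s+d)\wedge q]\mid\mathcal G_s\big]\quad\text{satisfies}\quad|e_d|\le R(dh).$$
Here $H_{s,j}=v^{-1}\sum_{i=p+1}^s\xi_i/(j-i)$, which makes sense for all $j>s$ and tends to zero as $j\to\infty$. Summation by parts gives
$$Q_s=\frac1v\sum_{d\ge1}e_d\sum_{i=p+1}^s\frac{\xi_i}{(d+s-i)(d+s-i+1)}.$$

For $k\ge0$ let
$$I_k=\{i\in(p,s]:2^k\le s-i+1<2^{k+1}\},\qquad\zeta_k=\frac{D(I_k)}{14\sigma\sqrt{2^kv}}.$$
Set $\zeta_k=0$ if $k<0$ or $I_k$ is empty. Intervals with larger $k$ come earlier in time. By Lemma 4.1, the sequence $\zeta$ and all its shifts therefore satisfy the hypothesis of Lemma 4.3, conditionally on $\mathcal G_p$.

Let $l\ge0$ and $2^{l-1}<d\le2^l$. On $I_k$, the coefficients of $\xi_i$ in the inner sum are monotone and at most $4^{1-\max(k,l)}$. By Abel summation, $I_k$ contributes at most $8\cdot4^{-\max(k,l)}D(I_k)$ to that sum. Hence
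$$\begin{aligned}|Q_s|&\le\frac{112\,\sigma}{\sqrt v}\sum_{k,l\ge0}2^lR(2^lh)\,4^{-\max(k,l)}2^{k/2}\zeta_k\\
&\le\frac{112\,\sigma}{\Gamma}\sum_{k,l\ge0}2^{-|k-l|/2}\,\frac{R(2^lh)}{\sqrt{2^lh}}\,\zeta_k\\
&\le\frac{112\,\sigma}{\Gamma}\sum_{b\in\mathbb Z}2^{-|b|/2}\,\mathcal N\big((\zeta_{l+N+b})_{l\in\mathbb Z}\big).\end{aligned}$$
Lemma 4.3 now yields $\mathbb E[|Q_s|\mid\mathcal G_p]\le C\sigma$. This proves (3), and (ii) follows from Lemma 4.2.

For bounded $f$, part (i) follows from (1) and (ii). For general $f$, apply this to $(f\wedge k)\vee(-k)$ and let $k\to\infty$. The corresponding sums converge almost surely, uniformly on $[0,t]$, because
$$\mathbb E_x\int_{[0,t)}|f(X_s)|\,\tau(\mathrm ds)\le t\,\pi(|f|)+\mathrm{Lip}(f)\int_0^tw_x<\infty.\qquad∎$$

### 4.3. Proof of Theorem 2.2

We construct drifts on many time scales, all correlated with one noise sequence, while only a few are predictable at any moment. Let $\eta_1,\dots,\eta_M$ be independent fair signs with natural filtration $(\mathcal G_s)$. Put $Z_A=\sum_{s\in A}\eta_s$ and $Z=Z_{\{1,\dots,M\}}$.

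**Lemma 4.4.** *Let $m\in\{1,2,4,\dots\}$ and $n\le2^m$. Let $l_1<\dots<l_n$ be integers with $2^{l_1}\ge m$ and $2^{l_{i+1}}\ge m2^{l_i}$, and let $2^{l_n}$ divide $M$. There are adapted, centred processes $y^1,\dots,y^n$ such that, for $1\le s\le s+t\le M$,*
$$\sum_i|y^i_s|\le1,\qquad\big|\mathbb E[y^i_{s+t}\mid\mathcal G_s]\big|\le|y_s^i|\,\mathbf 1_{\{t<2^{l_i}\}},\qquad\mathbb E\Big[Z\sum_{s=1}^My^i_s\Big]\ge\frac{M\sqrt{m2^{l_i}}}{42\cdot2^m}.$$

*Proof.* Cut $\{1,\dots,M\}$ into consecutive *$i$-blocks* of length $2^{l_i}$, and cut each block into $m$ consecutive *cells* of equal length. For a block $I$, with $\operatorname{sgn}0=0$, set
$$U^I_s=\mathbb E\Big[\prod_{A\text{ cell of }I}\frac{1+\operatorname{sgn}Z_A}2\,\Big|\,\mathcal G_s\Big].$$
This martingale takes values in $[0,1]$ and equals $2^{-m}$ before $I$ begins. During a cell it is at most twice its value just before that cell.

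For each $j>i$, an $i$-block $I$ lies in a single cell of a $j$-block $I_j$. Let $Y_j$ be the value of $U^{I_j}$ just before that cell, and put $\chi_I=\mathbf 1\{\sum_{j>i}Y_j\le2\}$. Then $\chi_I$ is determined before $I$ begins. Since $\mathbb EY_j=2^{-m}$, Markov's inequality gives $\mathbb E\chi_I\ge1/2$. Define
$$y^i_s=\tfrac16\,\chi_I\,(U^I_s-2^{-m}),\qquad s\in I.$$
On each block this is a martingale started from zero. So it is centred and has the second property.

For the first property, let $I_j$ denote the $j$-block containing $s$. Let $i$ be the least index with $\chi_{I_i}=1$; if there is none, the sum is zero. Then $\sum_j\chi_{I_j}U_s^{I_j}\le1+2\sum_{j>i}Y_j\le5$. Since $n2^{-m}\le1$, the property follows.

Finally, let $s\in I$. The expectation $\mathbb E[\eta_uy_s^i]$ vanishes unless $u\in I$ and $u\le s$. In that case, if $A$ is the cell containing $u$,
$$\mathbb E[\eta_uy^i_s]=\frac{\mathbb E\chi_I}{6\cdot2^m}\,\frac{\mathbb E|Z_A|}{|A|}\ge\frac1{12\cdot2^m\sqrt{3|A|}}.$$
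Here we used $\mathbb E|Z_A|\ge(\mathbb EZ_A^2)^{3/2}(\mathbb EZ_A^4)^{-1/2}$. There are at least $M2^{l_i}/2$ such pairs $(u,s)$ in all. Since $|A|=2^{l_i}/m$ and $24\sqrt3<42$, the third property follows. ∎

We turn to the theorem. Fix a finite $\lambda>0$ with $2\lambda\le\Gamma(\mathcal R_\Phi)$. We will use that $\Phi(t,\cdot)$ is non-decreasing and superadditive, and that $\mathcal R_\Phi$ is closed under countable convex combinations.

*Step 1: discretization.* To a pair $i=(k,l)$ of integers with $k\ge1$, $l\ge0$, attach a profile, a cost and a value:
$$e_i=2^{-k}\mathbf 1_{[0,2^l)},\qquad c_i=\sum_t\Phi(t,e_i(t)),\qquad u_i=2^{-k+l/2}.$$
Call $i$ an *item* if $c_i\le1$. We write $k_i,l_i$ for its coordinates.

By monotone convergence, only finitely supported $r\in\mathcal R_\Phi$ matter in the definition of $\Gamma(\mathcal R_\Phi)$. For such $r$, let $T_k=\#\{t:r(t)\ge2^{1-k}\}$. Then
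$$r/2\le\sum_k2^{-k}\mathbf 1_{[0,T_k)}\le r.$$
For each $k$ with $T_k\ge1$, choose $l$ with $2^l\le T_k<2^{l+1}$. By superadditivity, the resulting pairs have total cost at most one. With $F(T)=\int_0^T|B_t|t^{-1}\mathrm dt$, it follows that
$$\int_0^\infty r(t)\frac{|B_t|}t\,\mathrm dt\le\lambda+\sum_{\text{items }i}\big(2^{1-k_i}F(2^{l_i+1})-\lambda c_i\big)^+ .$$
The right side does not depend on $r$. Also, $F(T)$ is the average of $2\sqrt T\,|B_t|/\sqrt t$ under the probability measure $\mathrm dt/(2\sqrt{tT})$ on $(0,T)$. Taking expectations and using Jensen's inequality,
$$\lambda\le\sum_{\text{items }i}\mathbb E\big(6u_i|g_0|-\lambda c_i\big)^+ .$$

Let $m(i)$ be the least $m\in\{1,2,4,\dots\}$ such that
$$\lambda c_i\le24\sqrt m\,u_i.\tag{5}$$
Put $p_m=e^{4-4m}$ and $N_m=m2^m$, and note that $\sum_mp_mN_m\le3$. Since $\mathbb E(|g_0|-y)^+\le e^{-y^2/2}$ for $y\ge0$, we obtain $\sum_ip_{m(i)}u_i\ge\lambda/6$.

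Keep finitely many items for which this sum is at least $\lambda/7$. Among those with the same $m(i)$ and $k_i$, keep only the most valuable. Then do the same among those with the same $m(i)$ and $l_i$. These two operations lose factors of at most $(1-2^{-1/2})^{-1}$ and $2$. Let $\mathcal I_m$ be the set of remaining items with $m(i)=m$. Within each $\mathcal I_m$ the $k_i$ are distinct and the $l_i$ are distinct, and
$$\sum_mp_m\sum_{i\in\mathcal I_m}u_i\ge\lambda/50.\tag{6}$$
Let $M$ be the largest $2^{l_i}$ that occurs.

*Step 2: the drift.* We construct an adapted, centred process $(\mu_s)_{s\le M}$ with two properties.

- (a) For every $s$ and every outcome, there is $\rho\in\mathcal R_\Phi$ with $|\mathbb E[\mu_{s+t}\mid\mathcal G_s]|\le\rho(t)$ for $0\le t\le M-s$.
- (b) $\mathbb E[Z\sum_s\mu_s]\ge c\lambda M$.

If some remaining item has $u_i>\lambda/300$, apply Lemma 4.4 with $m=n=1$ at the scale $l_i$. Then $\mu=2^{-k_i}y^1$ works, with $\rho=e_i$.

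Otherwise, order each $\mathcal I_m$ by decreasing value. Cut it into consecutive groups $J$ of size $N_m$, discarding the incomplete remainder. Let $a_J$ be the least value in $J$. The values in the next group, or in the remainder, are at most $a_J$. Hence
$$\sum_{i\in\mathcal I_m}u_i\le N_m\Big(\frac{\lambda}{300}+\sum_{J\subset\mathcal I_m}a_J\Big),$$
and (6) gives
$$\Sigma:=\sum_mp_mN_m\sum_{J\subset\mathcal I_m}a_J\ge\lambda/100 .$$

In each $J\subset\mathcal I_m$, order the items by increasing $l_i$ and retain those in positions $m,2m,\dots,2^mm$. Their scales are at least $m-1$ and are spaced by at least $m$. So Lemma 4.4 applies with $n=2^m$ and supplies processes $y^i$. We use the same signs $\eta_s$ for all groups. Put $\theta=\lambda/(300\Sigma)\le1/3$. For retained items $i\in J\subset\mathcal I_m$ set
$$\beta_i=\frac{\theta\,p_mN_m\,a_J}{\sqrt m\,u_i},\qquad\text{and let}\qquad\mu_s=\frac12\sum_i\beta_i2^{-k_i}y_s^i .$$
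Since $2^{-k_i}/u_i=2^{-l_i/2}$, the lemma gives $\mathbb E[Z\sum_s\mu_s]\ge\theta\Sigma M/84$. This is (b).

The lemma also gives the inequality in (a), with the non-increasing function $\rho=\frac12\sum_iz_ie_i$, where $z_i=\beta_i|y^i_s|$. We check that $\rho\in\mathcal R_\Phi$. Using $a_J\le u_i$, then (5) and the bound $\sum|y_s^i|\le1$ in each group, we get
$$\sum_{i:\,k_i=k}z_i\le\theta\sum_mp_mN_m\le1\quad\text{for every }k,\qquad\sum_iz_ic_i\le\frac{24\,\theta\Sigma}\lambda\le1 .$$
By the first bound, there is a random set $\mathcal A$ of items with distinct $k_i$ and $\mathbb P(i\in\mathcal A)=z_i$. For such a set, $\frac12\sum_{i\in\mathcal A}e_i\le\max_{i\in\mathcal A}e_i$. Jensen's inequality over $\mathcal A$ therefore gives $\sum_t\Phi(t,\rho(t))\le\sum_iz_ic_i\le1$.

*Step 3: a finite Markov chain.* Let $a=\max\{u\in[0,1]:\Phi(0,u)\le1\}$. Then $a\ge r^\circ(0)>0$ and $a\mathbf 1_{\{0\}}\in\mathcal R_\Phi$. Also $|\mu_s|\le a$, by (a).

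The states are pairs $(\alpha,\kappa)$, where $\alpha$ is a word of at most $M$ signs and $\kappa=\pm1$. The word evolves as follows.

- A non-empty word shorter than $M$ is extended by a fair sign.
- A word of length $M$ becomes empty.
- The empty word stays empty with probability $1/2$, and is otherwise extended by a fair sign.

Given the new word $\alpha$, of length $s$, the new $\kappa$ is drawn afresh with mean $\mu_s(\alpha)/a$, where $\mu_0=0$. The chain of words is finite, irreducible and aperiodic. Hence the full chain converges to its invariant law $\pi$ geometrically in total variation.

Set
$$f(\alpha,\kappa)=a\kappa/3,\qquad\mathsf d(x,y)=|f(x)-f(y)|+\delta\,\mathbf 1_{\{x\ne y\}},\qquad0<\delta\le1/3.$$
Then $\mathrm{Lip}(f)\le1$ and $\mathsf d\le1$. After a visit to the empty word, the word is uniform given its length. Since $\mu$ is centred, $\pi(f)=0$. Together with (a), this shows that $|\mathcal P^tf(x)|\le\rho_x(t)/3$ for all $t\ge1$, for some $\rho_x\in\mathcal R_\Phi$.

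Couple $\mathcal P^t(x,\cdot)$ and $\pi$ by keeping their common mass in place and matching the rest by the value of $f$ as far as possible. Since $f$ takes only two values,
$$w_x(t)\le|\mathcal P^tf(x)|+\delta\,\|\mathcal P^t(x,\cdot)-\pi\|_{\mathrm{TV}}\le\tfrac13\big(a\mathbf 1_{\{0\}}(t)+\rho_x(t)+r^\circ(t)\big).$$
The last inequality holds for small $\delta$, because $r^\circ$ decays subexponentially. The right side belongs to $\mathcal R_\Phi$.

Visits to the empty word cut the path into i.i.d. cycles. A cycle has length $1$ or $M+1$, with probability $1/2$ each. Let $Y$ be the sum of $f$ over a cycle. On a long cycle, (b) gives $\mathbb E[YZ\mid\text{long}]\ge c\lambda M$. Since $\mathbb EZ^2=M$, Cauchy–Schwarz yields $\mathbb EY^2\ge c\lambda^2M$. By the regenerative central limit theorem [10, Section 17.2], $S_t/\sqrt t$ converges in law to a centred normal variable with variance $\mathbb EY^2/(1+M/2)$. Fatou's lemma gives
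$$\liminf_{t\to\infty}t^{-1}\mathbb E_\pi S_t^2\ge c\lambda^2 .$$

*Step 4: conclusion.* If $\Gamma(\mathcal R_\Phi)<\infty$, take $\lambda=\Gamma(\mathcal R_\Phi)/2$. Otherwise, for each $n\ge1$ choose a chain as above, with function $f_n$, metric $\mathsf d_n$ and lower limit at least $8^n$. Run these chains independently on the compact product space, with $\mathsf d=\sum_n2^{-n}\mathsf d_n$ and $f=\sum_n2^{-n}f_n$. Product couplings bound each $w_x$ by a countable convex combination of members of $\mathcal R_\Phi$. By independence, the lower limit for $f$ is at least $4^{-n}8^n$ for every $n$. ∎

### 4.4. Proof of Corollary 2.3

(i) By (1), Theorem 2.1(ii) applies with $\mathcal R=\{\min(2\|f\|_\infty,\mathrm{Lip}(f)w_x):x\in\mathsf S\}$. Splitting the integral at $t=1$,
$$\Gamma(\mathcal R)\le4\|f\|_\infty+\sqrt2\,\mathrm{Lip}(f)\,\gamma_\varphi\;\mathbb E\sup_{t\ge1}\frac{|B_t|}{\sqrt t\,\varphi(t)} .$$
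On $[2^l,2^{l+1})$, $l\ge0$, the function $\varphi$ is at least a fixed positive multiple of $\sqrt{\log(l+2)}$. Also
$$\mathbb P\Big(\sup_{t\le2^{l+1}}|B_t|>y\sqrt{2^l\log(l+2)}\Big)\le2(l+2)^{-y^2/4}.$$
A union bound shows that the expectation is finite.

(ii) Take $\Phi(t,u)=u\varphi(t)/\sqrt{1+t}$. A small multiple of $(1+t)^{-2}$ serves as $r^\circ$. For $0\le l\le n$, the function $2^{-l/2}\mathbf 1_{[0,2^l)}/(2\varphi(2^n))$ belongs to $\mathcal R_\Phi$. By Lemma 4.3,
$$7\,\Gamma(\mathcal R_\Phi)\ge\frac{\mathbb E\max_{0\le l\le n}|g_l|}{2\varphi(2^n)}\ge\frac{c\sqrt{\log n}}{\varphi(2^n)} .$$
By the assumption and the monotonicity of $\varphi$, the right side is unbounded in $n$. Theorem 2.2 then gives a chain with $\gamma_\varphi\le1$ and $t^{-1}\mathbb E_\pi S_t^2\to\infty$. ∎

### 4.5. Proof of Theorem 2.4

Use (4) with $nh=t$, and let $I_j=[(j-1)h,jh)$. Times $u$ with $L_u=0$ contribute nothing and are omitted from the integrals. We may replace $\gamma$ by a slightly larger number, and so assume $\gamma>0$. For $\delta>0$ put
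$$v_j=\gamma\int_{I_j}\omega_uL_u\,\tau(\mathrm du)+\Big(\int_{I_j}\omega_u\,\tau(\mathrm du)\Big)^2+\delta .$$
Then $|\xi_j|\le\sqrt{v_j}$. We verify (3), taking all expectations and norms conditionally on $\mathcal G_p$.

Fix $j$, write $x_i=v(i-1,j-1]$ for $p<i\le j$, and set $1/x_p=0$. For $p<s<j$,
$$H_{s,j}=\sum_{i=p+1}^s\Big(\frac1{x_i}-\frac1{x_{i-1}}\Big)\,\xi(i-1,s].$$
Integrating the tail in Lemma 4.1 gives $\|\xi(i-1,s]\|_4\le28\sigma\sqrt{x_i}$. With $K=56\sigma$, it follows that
$$\|H_{s,j}\|_4\le28\sigma\int_0^{1/x_s}z^{-1/2}\,\mathrm dz=\frac K{\sqrt{x_s}} .$$
Thus, for $b>0$, we have $\mathbb E(|H_{s,j}|-b)^+\le\psi(x_s)$, where $\psi(x)=\min\{Kx^{-1/2},K^4b^{-3}x^{-2}\}$. Since $\psi$ decreases and $x_s-x_{s+1}=v_s$,
$$\sum_{p<s<j}v_s\,\mathbb E(|H_{s,j}|-b)^+\le\int_0^\infty\psi(x)\,\mathrm dx=\frac{3K^2}b.\tag{7}$$

By (1) and the Markov property,
$$|\mathbb E[\xi_j\mid\mathcal G_s]|\le\int_{I_j}\min\{\omega_u,\,L_uw_{X_{sh}}(u-sh)\}\,\tau(\mathrm du).$$
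For $y\ge0$ we have $\min\{\omega,Lw\}\,y\le Kw/\gamma+\omega\,(y-K/(L\gamma))^+$. By the definition of $\gamma$, therefore,
$$Q_s\le K+\sum_{j=s+1}^q\int_{I_j}\omega_u\Big(|H_{s,j}|-\frac K{L_u\gamma}\Big)^+\tau(\mathrm du).$$
Multiply by $v_s$, sum over $s$, and apply (7) with $b=K/(L_u\gamma)$. This gives
$$\sum_{p<s<q}v_s\,\mathbb EQ_s\le Kv(p,q]+3K\gamma\int_{[ph,qh)}\omega_uL_u\,\tau(\mathrm du)\le224\,\sigma\,v(p,q].$$
So Lemma 4.2 applies, and we let $\delta\to0$. In discrete time, (1) at time zero gives $\omega_u\le L_u\gamma$, so the second term of $v_j$ is at most the first. In continuous time the second terms sum to $O(h)$, and we let $h\to0$. ∎

## 5. Examples

**Example 5.1 (A deterministic flow).** Let $\mathrm dX_t=-\operatorname{sgn}(X_t)|X_t|^\alpha\,\mathrm dt$ on $[-1,1]$, with $\alpha>1$; compare [14, Example 5.1]. Here $\pi=\delta_0$ and
$$\sup_xw_x(t)=w_1(t)=(1+(\alpha-1)t)^{-1/(\alpha-1)}.$$
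The condition $\gamma<\infty$ means $\alpha<2$, whereas Theorem 2.1 applies for $\alpha<3$. For $\alpha>3$, $f(x)=x$ and $X_0=1$, we have $S_t/\sqrt t\to\infty$, so Hoeffding's inequality fails.

**Example 5.2 (Random flights).** The states are $0$ and the triples $(n,j,\kappa)$ with $n\ge16$, $1\le j\le n$ and $\kappa=\pm1$. From $0$ the chain jumps to each $(n,n,\kappa)$ with probability $n^{-3}$, and otherwise stays. Elsewhere $j$ decreases by one at each step, and $(n,1,\kappa)$ moves to $0$. The chain is positive recurrent, and $\pi$ charges every state.

Let $a_n=(n\log\log n)^{-1/2}$, $f(0)=0$ and $f(n,j,\kappa)=\kappa a_n$. By symmetry,
$$\pi(f)=0,\qquad\mathcal P^tf(0)=0,\qquad|\mathcal P^tf(n,j,\kappa)|=a_n\mathbf 1_{\{t<j\}}.$$
The estimate in Section 4.4, with $\varphi(t)=\sqrt{\log\log(t+16)}$, shows that $\Gamma(\{a_n\mathbf 1_{[0,n)}:n\ge16\})<\infty$. So Theorem 2.1(ii) applies. On the other hand, $\Delta_n\ge\sqrt{n/\log\log n}$. Hence (2) fails, and the Poisson equation has no bounded solution.

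**Example 5.3 (Polynomially discounted sums).** Let $\mathbb T=\mathbb Z_+$ and $\gamma<\infty$, as for the non-irreducible autoregression in [14, Example 5.2]. For a bounded Lipschitz $f$ and $1/2<\beta<1$, take $f_s=(t-s)^{-\beta}f$ for $s<t$. The denominator in Theorem 2.4 stays bounded as $t\to\infty$, as it does for independent variables. The denominators quoted in Section 3 grow like $t$ for [1] and like $t^{1-\beta}$ for [2, 13].
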